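# Universality and Collapse of the Uncontrolled Train Dynamics in Metro Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deterministic model of Farhi, Nguyen Van Phu, Haj-Salem and Lebacque for a metro loop whose dwell times follow the passenger demand without control. We first show that the model is universal. Every rational, piecewise linear, additive 1-homogeneous map describes exactly the propagation of small delays around a periodic timetable of some line. The line is long and its parameters are tuned to the map. However, it has no junction, its demand per platform is arbitrarily small, and its scheduled headways are arbitrarily close to equal. We then associate to every line an explicit Perron root $R$. Headways are always bounded if $R<1$, while for $R>1$ the frequency collapses to zero from an open set of initial states. Finally, we prove that no algorithm distinguishes the periodic timetables which absorb all small perturbations from those which arbitrarily small perturbations bring to collapse. On one fixed line the asymptotic frequency cannot be approximated from the initial state. On another it fails to exist for an open set of initial states.

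**Keywords.** Traffic modeling, railway traffic, train bunching, timetable stability, undecidability.

## I. INTRODUCTION

A late train finds more passengers, dwells longer and becomes later still. Farhi et al. (2016) [1] combined this mechanism with block signalling on a loop. Without passengers their model is max-plus linear, and the asymptotic frequency is an explicit function of the number of trains. With passengers and no control, it remains additive 1-homogeneous but loses monotonicity. They argued that it is then unstable, mentioned expansive and chaotic behaviors as possibilities, and designed a control which restores monotonicity. This leaves open what the uncontrolled line does, which of its timetables are stable, and what frequency it delivers.

Newell and Potts (1964) [2] and Van Breusegem et al. (1991) [3] established the instability in linear models. Goverde (2007) [4] gave a spectral test of timetable stability for fixed process times. Farhi, Goursat and Quadrat (2009) [5] wrote the tent map as an abstract 1-homogeneous system. They also obtained growth rates of bounded 1-homogeneous systems almost everywhere for an invariant measure. Nagatani (2017) [6] and Saw et al. (2020) [7] reported chaos in particular bus models. Seo et al. (2017) [8] derived a fundamental diagram for steady states, and Schanzenbächer et al. (2018) [9] derived one for lines whose running times compensate the dwell times. More recently, Yuhas et al. (2026) [10] computed worst-case headway bounds from bounds on travel and dwell times, and Zhen et al. (2026) [11] characterized the stability of linear holding rules. To our knowledge, neither universality nor a collapse threshold was known for the nonlinear model of [1].

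We obtain three results for that model.

1. Suitable lines reproduce every rational, piecewise linear, additive 1-homogeneous map (Theorem III.1).
2. For every line, a Perron root $R$ tells whether collapse is possible, except in the critical case $R=1$ (Theorem IV.2).
3. Collapse from a given state and stability of a given periodic timetable are undecidable, and the asymptotic headway need not exist (Theorems V.1–V.3).

Thus the frequency formula of [1] and the stability test of [4] have no algorithmic extension to all uncontrolled lines with passengers.

The first result is in the spirit of Smale's theorem on competing species [12]. Simulating machines by piecewise affine maps is classical [13], [14], and railway layouts can compute by means of switches [15]. Here there are no switches. The difficulty is that all trains obey the same rule, can only be delayed, and react only to the train ahead. We show that a platoon of four such trains can be made to behave as one vehicle with an arbitrary piecewise affine dwell law.

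Section II reviews the model and the results we borrow. Section III proves universality. Section IV treats collapse. Section V derives the consequences for stability and frequency, and Section VI concludes.

## II. A SHORT REVIEW ON THE TRAIN DYNAMICS AND ON PIECEWISE LINEAR SYSTEMS

### A. The train dynamics

A loop of $n$ segments carries $m$ trains, $0<m<n$. Put $p=n-m$. Segment $j$ leads from node $j-1$ to node $j$. The parameters are $n$-periodic in $j\in\mathbb Z$.

| Symbol | Meaning |
|---|---|
| $r_j>0,\ s_j>0$ | running time and minimum safety time |
| $w_j\ge0$ | minimum dwell time |
| $x_j\ge0$ | passenger arrival rate divided by upload rate |
| $d_j^k$ | departure time of train $k$ from node $j$ |
| $\gamma_j^k=d_{j-1}^k-d_j^{k-1}$ | gap, during which segment $j$ is empty |
| $\tau_j^k=d_j^k-d_{j-1}^k$ | travel time |
| $h_j^k=\gamma_j^k+\tau_j^k$ | headway |

Node $j$ is a *platform* if $x_j>0$, and is *plain* if $x_j=w_j=0$. Put $t_j(\gamma)=r_j+\max\{w_j,x_j(\gamma+r_j)\}$. The dynamics are

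$$d_j^k=\max\{d_{j-1}^k+t_j(\gamma_j^k),\ d_{j+1}^{k-1}+s_{j+1}\},\qquad d_{j+n}^k=d_j^{k+m}.\tag{1}$$

This is the model of [1, Section IV], with departures renumbered so that $k$ follows a train. Subtracting $d_{j+1}^{k-1}$ gives

$$\gamma_{j+1}^k=\max\{\gamma_j^k+t_j(\gamma_j^k)-\tau_{j+1}^{k-1},\ s_{j+1}\}.\tag{2}$$

The *level* of the event $(j,k)$ is $mj+nk$. Its three predecessors in (1) have levels lower by $m$, $n$ and $p$. An *initial state* gives the times of the $n$ events with level in $[-n,0)$. Imposing (1) at all levels $\ge0$ defines its *trajectory*. Each departure time is continuous in the initial state.

The *asymptotic headway* is $\lim_k d_0^k/k$, and the *frequency* is its inverse. A trajectory *collapses* if $d_0^k$ grows at least exponentially in $k$. Its frequency is then zero.

### B. Timetables and small delays

A *timetable* of period $P$ and mean headway $H$ is a solution $T$ of (1) at all events, with $T_j^{k+P}=T_j^k+PH$.

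The right side of (1) is a maximum of three affine terms, each with coefficients summing to one. At each event, keep the terms which attain the maximum for $T$, and drop their constants. We call the resulting recursion the *delay system* of $T$. It is exact for small delays. Indeed, by periodicity there is $\rho>0$ with the following property.

**(D)** If $\Delta$ solves the delay system, and its values at the three predecessors of each event differ by at most $\rho$, then $T+\Delta$ is a trajectory.

### C. Piecewise linear systems

A map is *piecewise linear* if it is built from the coordinates by sums, rational multiples and maxima. It is *piecewise affine* if rational constants are also allowed. Piecewise linear maps are Lipschitz and positively homogeneous. A map $f$ is *additive 1-homogeneous* if $f(\xi+a\mathbf 1)=f(\xi)+a\mathbf 1$. We use the supremum norm and write $\operatorname{osc}\xi=\max_a\xi_a-\min_a\xi_a$. The map $\operatorname{sat}_c$ clips every coordinate to $[-c,c]$.

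**Theorem II.1** (Minsky [16]). *There is a two-counter machine for which halting, given the initial counter values, is undecidable.*

**Theorem II.2** (Blondel, Bournez, Koiran and Tsitsiklis [14]). *Given a rational square matrix $\mathbf A$, it is undecidable whether $g(v)=\operatorname{sat}_1(\mathbf Av)$ is nilpotent, that is, whether some iterate of $g$ vanishes identically.*

## III. UNIVERSALITY OF THE TRAIN DYNAMICS

Fix positive rationals $H,\ \epsilon,\ r\le H/10,\ s\le H/2$ and $\bar x\le1/10$. One may take $H=120$ s together with $r=9$ s, $s=30$ s and $\bar x=1/30$, which are close to the values of [1].

A line is *admissible* if its parameters are rational, every node is plain or a platform, $s_j=s$, $r_j\ge r$ and $x_j\le\bar x$. A trajectory is *$\epsilon$-regular* if all its headways are within $\epsilon$ of $H$.

**Theorem III.1.** *Let $f:\mathbb R^{N+1}\to\mathbb R^{N+1}$, $N\ge1$, be piecewise linear and additive 1-homogeneous. One can compute an admissible line and a rational $(\epsilon/2)$-regular timetable $T$, of mean headway $H$ and some period $P$, with the following properties. For a solution $\Delta$ of the delay system, put*
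$$\xi^\ell=(\xi^\ell_0,\dots,\xi^\ell_N)=(\Delta_0^{\ell P},\Delta_0^{\ell P+4},\dots,\Delta_0^{\ell P+4N}).$$

*(a) For every $\xi$, some solution satisfies $\xi^\ell=f^{\ell+1}(\xi)$ for all $\ell\ge0$.*

*(b) There are constants $\ell_0,C$ such that every solution satisfies $\xi^{\ell+1}=f(\xi^\ell)$ for $\ell\ge\ell_0$. Moreover, for $\ell\ge2\ell_0$,*
$$|\Delta_j^k-\xi_0^\ell|\le C\operatorname{osc}\xi^{\ell-\ell_0}\qquad(0\le j<n,\ \ \ell P\le k<(\ell+1)P).$$

So every orbit of $f$ occurs, and after a fixed transient all delays follow an orbit of $f$. The proof occupies the rest of this section.

### A. Track sections as operators

Let $u=(u_k)_{k\in\mathbb Z}$ represent the deviations of successive trains from equal spacing. A platform and a long block will turn $u$ into $v=u+\omega$, where respectively

$$\mathrm{Pl}(x,\theta):\ \ \omega_k=x\,(u_k-v_{k-1}-\theta)^+,\qquad \mathrm{Bl}(c):\ \ \omega_k=(c-u_k+v_{k-1})^+.$$

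Train $k$ is *active* if its bracket is strictly positive, and *idle* if it is strictly negative. Both relations commute with shifts of $k$ and with the addition of constants.

A *word* is a finite sequence of such operators, with rational parameters and $0<x\le\bar x$. A *run* is a chain of sequences satisfying the successive relations. A word *computes* $u\mapsto u'$ on a set of inputs if each input $u$ has a run ending in $u'$, and these runs satisfy two conditions.

**(R1)** The waits $\omega_k$ and the differences of consecutive terms are uniformly bounded.

**(R2)** Each operator leaves idle a residue class of trains modulo 4, which does not depend on the input.

### B. Platoons

For $\delta\in\mathbb R^{\mathbb Z}$, define $\Pi(\delta)_{4i+a}=\delta_i-a$ for $a=0,1,2,3$. The trains form platoons of four, and platoon $i$ carries the number $\delta_i$. The spacing $u_k-u_{k-1}$ is $3+\delta_i-\delta_{i-1}$ for its leader and $-1$ for the followers.

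**Lemma III.2.** *There are a word and rationals $K>0$, $\rho_0>0$, $\kappa_0$ such that, on the inputs $\Pi(0)+E$ with $|E_k-E_{k-1}|\le\rho_0$, the word computes*
$$u'_{k+2}=\Pi(\delta')_k+\kappa_0,\qquad \delta_i'=(1+K)E_{4i+2}-KE_{4i+1}.$$
*Its last operator is $\mathrm{Bl}(-1)$, for which all trains except the new leaders are active.*

The word uses the bunching instability to make the third train of each platoon a leader. The proof is in the Appendix. The negative coefficient $-K$ allows us to obtain nonconvex and decreasing laws.

**Lemma III.3.** *Let $\phi:\mathbb R\to\mathbb R$ be piecewise affine. For every small enough rational $\eta>0$, there are a word and a rational $\kappa$ such that, on the inputs $\Pi(\eta\delta)$ with $|\delta_i-\delta_{i-1}|\le1$, the word computes*
$$u'_{k+2}=\Pi(\eta\delta')_k+\kappa,\qquad \delta_i'=\delta_i+\phi(\delta_i-\delta_{i-1}).$$

*Proof.* On $[-1,1]$, write $\phi=(1+K)\psi_2-K\psi_1$ with $\psi_1,\psi_2$ convex and piecewise affine. Add $KSz$ to $\psi_2$ and $(1+K)Sz$ to $\psi_1$. For large $S$, all slopes of $\psi_2$ are then positive and smaller than all slopes of $\psi_1$. We may also add constants to $\psi_1$ and $\psi_2$, since this changes only $\kappa$.

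Put $z_i=\delta_i-\delta_{i-1}$. At each stage, train $4i+a$ will have waited $\eta\alpha_a(z_i)$ in total. The function $\alpha_0$ will be affine and $\alpha_3$ will be zero. Initially all $\alpha_a$ vanish. We use two moves, whose constants are chosen independently of $\eta$.

*Delaying the leaders.* The spacing of a leader is $3+\eta(z+\alpha_0(z))$, with $z=z_i$. Take $\theta<\min_{[-1,1]}(z+\alpha_0)$. Then $\mathrm{Pl}(x,3+\eta\theta)$ changes $z+\alpha_0$ into $(1+x)(z+\alpha_0)-x\theta$, and for small $\eta$ the followers are idle. Several such operators raise the slope of $\alpha_0$ to any larger rational value. Lowering the last $\theta$ gives $\alpha_0$ any large enough rational constant term.

*Passing the delay back.* For small $\eta$, the operator $\mathrm{Bl}(-1-\eta c)$ leaves the leaders idle. It performs $\alpha_a\leftarrow\max\{\alpha_a,\alpha_{a-1}-c\}$ for $a=1,2,3$ in turn.

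Make $\psi_2$ positive, and go through its affine pieces $\lambda$ by increasing slope. For each piece, bring $\alpha_0$ to $\lambda+2c$ with $c$ large, and apply $\mathrm{Bl}(-1-\eta c)$. Then $\alpha_1$ becomes $\lambda+c$, $\alpha_2$ becomes $\max\{\alpha_2,\lambda\}$, and $\alpha_3$ stays zero. At the end, $\alpha_2=\psi_2$.

Next make $\psi_1$ larger than the current $\alpha_1$, and go through its pieces $\lambda$ by increasing slope. Bring $\alpha_0$ to $\lambda+c$ with $c$ large, and apply $\mathrm{Bl}(-1-\eta c)$. Then $\alpha_1$ becomes $\max\{\alpha_1,\lambda\}$, while $\alpha_2$ and $\alpha_3$ do not change. At the end, $\alpha_1=\psi_1$.

We have reached $\Pi(0)+E$ with $E_{4i+a}=\eta(\delta_i+\alpha_a(z_i))$. For small $\eta$, Lemma III.2 applies and gives the result. ∎

We call such a word a *round*.

### C. Programs

Consider cells $\zeta_0,\zeta_1,\dots$ holding real numbers. An *instruction* at cell $a\ge1$ is the assignment $\zeta_a\leftarrow\zeta_{a-1}+\psi(\zeta_a-\zeta_{a-1})$, where $\psi:\mathbb R\to\mathbb R$ is piecewise linear.

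**Lemma III.4.** *There are $q\ge1$ and a finite sequence of instructions at the cells $1,\dots,W$, where $W=q+N+1$, which performs*
$$(\xi_0,\dots,\xi_N,*,\dots,*)\longmapsto(\underbrace{\xi_0,\dots,\xi_0}_{q},\ f(\xi),\ \xi_N)$$
*on the cells $0,\dots,W$, whatever the entries $*$.*

*Proof.* Put $z_a=\zeta_a-\zeta_{a-1}$. First use $\psi=0$ at $N+1,\dots,W$ in this order, with $W$ determined below. This makes $z_{N+1}=\dots=z_W=0$. Regard $(z_1,\dots,z_N)$ as a list stored in consecutive cells, with zeros elsewhere.

An instruction at $a$ changes $(z_a,z_{a+1})$ into $(\psi(z_a),z_{a+1}+z_a-\psi(z_a))$. With $\psi=0$, it moves an entry to the right. We can therefore insert a zero by moving the later entries, and remove a zero by moving the earlier ones. This gives two operations on lists: *splitting* $z$ into $(\psi(z),z-\psi(z))$, and *merging* two neighbors into their sum.

A split followed by a merge transfers any rational multiple of an entry to either neighbor. Three transfers exchange two neighbors:
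$$(y,z)\to(-y,2y+z)\to(z/2,y+z/2)\to(z,y).$$
Two splits copy an entry: $z\to(2z,-z)\to(z,z,-z)$. Since $\max\{y,z\}=y+(z-y)^+$, we can evaluate any piecewise linear function of the entries, at the price of some unwanted entries.

By additive homogeneity, $f_0(\xi)-\xi_0$ and the $f_a(\xi)-f_{a-1}(\xi)$ are such functions of $z_1,\dots,z_N$. Evaluate them on copies, bring them to the front in this order, and merge everything else into one last entry. Define $q$ and $W$ so that the final list occupies the cells $q,\dots,W$. The right end of the list never moves left, so no cell beyond $W$ is used. The sum of the list is invariant, so $\zeta_W=\xi_N$. ∎

A round acts on all platoons alike. To act on chosen ones, we give them addresses. Choose nonzero rationals $b_1>\dots>b_W$ in $(-1,1)$ with sum zero. For $M>W$, let $\beta$ be the $M$-periodic sequence with $\beta_0=0$ whose increments $\beta_a-\beta_{a-1}$ equal $b_a$ for $1\le a\le W$ and zero for $W<a\le M$.

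Let $\delta=\beta+\zeta$, where $\zeta$ has small increments. We use two kinds of rounds.

- Take $\phi(b_a+z)=\psi(z)-z$ for small $z$, and $\phi=0$ near $0$ and near the other addresses. This round performs the instruction $\psi$ on $\zeta$ at all cells congruent to $a$ modulo $M$.
- Take $\phi=-b_a$ near each $b_a$, and $\phi=0$ near $0$. This round replaces $\beta_i$ by $\beta_{i-1}$ and leaves $\zeta$ unchanged.

Concatenate the rounds for Lemma III.4 and $q$ rounds of the second kind, with a common $\eta$. Let $\nu$ be the total number of rounds. For some rational $\sigma>0$ and all $\zeta$ with $|\zeta_i-\zeta_{i-1}|\le2\sigma$, the resulting word computes

$$u=\Pi(\eta(\beta+\zeta))\ \longmapsto\ u',\qquad u'_{k+2\nu}=\Pi(\eta(\beta_{\,\cdot\,-q}+\zeta'))_k+\kappa.\tag{3}$$

Here $\zeta'$ is obtained from $\zeta$ by applying Lemma III.4 to the cells $\ell M,\dots,\ell M+W$ for every $\ell$. Reduce $\sigma$ so that $b_1-2\sigma\ge\max\{b_2,0\}$. The word, the constants $\eta,\sigma,\kappa$ and the bounds in (R1) do not depend on $M$.

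### D. Closing the loop

Let $\mu>0$ be a small rational and put $\Theta_j=\sum_{i=1}^j(r_i+w_i)$. At node $j$, we represent a sequence $u$ by the times $\Theta_j+kH+\mu u_k$. Substitution in (1) gives the following realizations.

- $\mathrm{Pl}(x,\theta)$ is one segment of running time $r$, ending in a platform with ratio $x$ and minimum dwell time $x(H+\mu\theta)/(1+x)$.
- $\mathrm{Bl}(c)$ is two segments with plain end nodes and running times $r$ and $H+\mu c-s$. The wait comes from the safety term at the entrance of the second, long, segment.

Build the word (3) in this way on the segments $1,\dots,n_0$. Complete the loop by a *return track* of $G$ plain nodes followed by $2G$ platforms, so that $n=n_0+3G$. These platforms realize $\mathrm{Pl}(\bar x,\theta^*)$, where
$$\theta^*=3+\eta(b_1+\sigma/2).$$
Let $w^*$ be their minimum dwell time. Adjust the running times so that $r_j+w_j$ has the same value $\bar t$ on the whole return track. Set

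$$m=4(M-q)-2\nu,\qquad 3G\bar t=mH-\Theta_{n_0}-\mu\kappa,\tag{4}$$

where $G$ is the largest integer for which $\bar t\ge r+w^*$.

We choose first $\mu$ small and then $M$ large. Then $\bar t\le H/5$, so $m\le\frac35G+O(1)$ and $0<m<G$. By (R1), all headways in the runs are $H+O(\mu)$, uniformly in $M$, so the runs are $(\epsilon/2)$-regular. Every segment other than a long one has gaps at least $\frac45H-O(\mu)>s$. Hence no safety term intervenes except the intended ones. The line is admissible.

When no train waits on the return track, (3) and (4) show that the loop condition $d_n^k=d_0^{k+m}$ is equivalent to

$$\zeta_{i+M-q}=\zeta_i'.\tag{5}$$

The sequence $\zeta=0$ satisfies (5). It gives spacings at most $3+\eta b_1<\theta^*$ on the return track, so all trains are idle there. It therefore defines a timetable $T$ of period $P=4M$. All choices above are effective.

Given vectors $\xi^\ell$, consider the sequence

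$$\zeta_{\ell M+a}=\begin{cases}\xi_a^\ell,&0\le a\le N,\\ \xi_N^{\ell-1},&a=N+1,\\ \xi_0^{\,\ell-\lfloor(M-1-a)/q\rfloor},&N+1<a<M.\end{cases}\tag{6}$$

Call the cells $\ell M,\dots,\ell M+N$ *frame* $\ell$, and let $\xi^\ell$ be their content. By Lemma III.4, condition (5) consists of the relation $\xi^{\ell+1}=f(\xi^\ell)$ and of

- $\zeta_{(\ell+1)M+N+1}=\xi_N^\ell$,
- $\zeta_{(\ell+1)M+a}=\zeta_{\ell M+a+q}$ for $N+1<a<M-q$,
- $\zeta_{\ell M+a}=\xi_0^\ell$ for $M-q\le a<M$.

The sequence (6) satisfies these three relations. Conversely, if they hold from some period on, then (6) holds from $M$ periods later.

*Proof of Theorem III.1.* In the delay system, a train which is idle for $T$ keeps its delay through the operator. By (R2), the equations at the nodes $1,\dots,n$ therefore express $\Delta_j^k$ as a function of the $\Delta_0^{k'}$ with $k-4n_0\le k'\le k$. This function is piecewise linear and additive 1-homogeneous.

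If $\Delta_0^k=\zeta_{\lfloor k/4\rfloor}$, these functions give $\Delta_n^k=\zeta'_{\lfloor(k-2\nu)/4\rfloor}$. This follows from (3) for small $\zeta$, and from positive homogeneity for all $\zeta$. So (5) is also the loop condition of the delay system.

(a) Put $\xi^\ell=\xi_0\mathbf 1$ for $\ell<-1$ and $\xi^\ell=f^{\ell+1}(\xi)$ for $\ell\ge-1$. Define $\zeta$ by (6), and $\Delta$ by the functions above. The loop condition fails only in frame $-1$, whose events at node $0$ have negative level. Hence $\Delta$ is a solution.

(b) The followers are active in the last operator, so they inherit the delay of their leader. Thus every solution has $\Delta_0^k=\zeta_{\lfloor k/4\rfloor}$ for some $\zeta$, beyond a fixed index $k$. Then (5), and consequently (6) and $\xi^{\ell+1}=f(\xi^\ell)$, hold beyond a fixed period. For $\ell_0$ large and $\ell\ge2\ell_0$, each delay in period $\ell$ is thus a Lipschitz, additive 1-homogeneous function of $\xi^{\ell-\ell_0}$ which vanishes at zero. Only finitely many such functions occur, and the estimate follows. ∎

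## IV. COLLAPSE OF THE SERVICE

### A. A queue behind one train

In this subsection and the next, the line is arbitrary. Single out train $0$. Each event time is one of the $D_j^k=d_{j-k}^k$ with $0\le k<m$. Put $\tau_j=\tau_j^0$ and
$$S_j=D_j^{m-1}-D_j^0=\sum_{k=1}^{m-1}\gamma_{j+1-k}^k.$$
The quantity $S_j$ measures how loosely the other trains follow train $0$. Since $d_j^{-1}=D_{j-p-1}^{m-1}$, we have

$$\gamma_j^0=\tau_{j-p}+\dots+\tau_{j-1}-S_{j-p-1}.\tag{7}$$

Let $x_*=\max x_j$, $s_*=\max s_j$ and $C_0=\max_jt_j(0)+ms_*$. For $1\le k<m$, equation (1) reads
$$D_j^k=\max\{D_{j-1}^k+t_{j-k}(D_{j-1}^k-D_{j-1}^{k-1}),\ D_j^{k-1}+s_{j-k+1}\}.$$
If the gaps in $S_{j-1}$ are nonnegative, the first term is at most $D_{j-1}^0+(1+x_*)S_{j-1}+\max_it_i(0)$. Induction on $k$ then gives

$$S_j\le\big((1+x_*)S_{j-1}-\tau_j\big)^++C_0.\tag{8}$$

So a long stop of train $0$ compresses the queue. By (7), a compressed queue in turn leaves a long gap ahead of train $0$.

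**Lemma IV.1.** *Let consecutive platforms be at most $B$ nodes apart. Let $C\ge C_0$, $R'>1$, and*
$$S^*=B(1+x_*)^BC,\qquad A=\max\{1+x_*,\,2x_*/(R'-1)\}\,S^*.$$
*Let $\mathcal J$ be the set of all platforms from some index on, with weights $v_j\ge1$, and let $J\in\mathcal J$. Suppose that (1) holds for the $D_j^k$ with $j>J$, and that $\tau_{J-p+1},\dots,\tau_J$ and the gaps in $S_J$ are nonnegative. Suppose also that*

1. *$x_j\sum_{l\in\mathcal J,\ j-p\le l<j}v_l\ge R'v_j$ for $j\in\mathcal J$, $j>J$;*
2. *$S_j\le C$ for $J-p\le j\le J$;*
3. *$\tau_j\ge Av_j$ for $j\in\mathcal J$, $j\le J$.*

*Then the trajectory collapses. Moreover, $S_j\le S^*$ for $j\ge J$, and $\tau_j/v_j\to\infty$ along the platforms.*

*Proof.* We show by induction on the platforms $j\ge J$ that $\tau_j\ge Av_j$ and $S_j\le C$. Let $j>J$. By (8), $S$ is at most $S^*$ from the preceding platform up to node $j-1$. By (7),
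$$\tau_j\ge x_j\gamma_j^0\ge AR'v_j-x_*S^*\ge\tfrac12(1+R')Av_j.$$
In particular $\tau_j\ge(1+x_*)S^*$, and (8) gives $S_j\le C_0$. This completes the induction.

For $j>J+p$, the same estimate applies with $A$ replaced by $\frac12(1+R')A$. Repeating this, the lower bound on $\tau_j/v_j$ gains a factor $\frac12(1+R')>1$ every $p$ nodes. ∎

### B. The collapse threshold

Let $R$ be the spectral radius of the nonnegative $n\times n$ matrix $\mathcal K$ defined, with indices modulo $n$, by
$$(\mathcal Kv)_j=x_j\,(v_{j-p}+\dots+v_{j-1}).$$

**Theorem IV.2.** *For every line, the following hold.*

*(a) If $R<1$, there is $h_{\max}$ such that $\limsup_kh_j^k\le h_{\max}$ for every trajectory and every node.*

*(b) If $R>1$, the trajectories from a nonempty open set of initial states collapse.*

*Proof.* (a) Fix a train and call it $0$. Let $j$ be large, so that all gaps and travel times below are positive. Suppose the safety term attains the maximum in (1) at some node of $[j-p,j-1]$, and let $l$ be the last such node. Then $d_l^0\le d_j^{-1}+s_*$, and therefore
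$$\gamma_j^0\le s_*+\sum_{l<i<j}t_i(\gamma_i^0).$$
If there is no such node, (7) gives $\gamma_j^0\le\sum_{i=j-p}^{j-1}t_i(\gamma_i^0)$. In both cases,
$$\gamma_j^0\le C'+\sum_{i=j-p}^{j-1}x_i\gamma_i^0,$$
where $C'$ depends only on the line.

The matrix on the right is the product of the same two factors as $\mathcal K$, in the opposite order, so its spectral radius is $R$. Hence there are $R'<1$ and a periodic $v\ge\mathbf 1$ with $\sum_{i=j-p}^{j-1}x_iv_i\le R'v_j$. It follows that
$$\gamma_j^0/v_j\le C'+R'\max_{j-p\le i<j}\gamma_i^0/v_i.$$
These ratios are therefore bounded, with upper limit at most $C'/(1-R')$. This holds for each of the $m$ trains. By (7), a travel time is at most a sum of $m$ gaps. This bounds the headways.

(b) Let $v\ge0$ be a Perron vector of $\mathcal K$. It vanishes off the platforms. It cannot vanish at $p$ consecutive nodes, since it would then vanish at all later ones. So it is positive on every platform, and we scale it to be at least $1$ there.

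Take $C=C_0$ and $R'=R$. Choose a platform $J$ so far back that all $D_j^k$ with $j\le J$ have negative level. Prescribe these times so that $\tau_j=Av_j$ and $D_j^k=D_j^0+ks_*$, and continue by (1). Lemma IV.1, with $\mathcal J$ starting at $J-p$, shows that this trajectory collapses.

Now replace $C$ by $2S^*$, and replace $J$ by a sufficiently late platform. By the last assertion of Lemma IV.1, hypotheses 2 and 3 hold with strict inequalities. They involve finitely many departure times, so they also hold for all nearby initial states. ∎

The root $R$ lies between the smallest and the largest sum of the $x_j$ over $n-m$ consecutive nodes. If every node has the same ratio $x$, the threshold is $(n-m)x=1$.

### C. Triggering a collapse

We return to the line of Section III. Its return track lets the coordinate $\xi_1$ act as a trigger.

**Lemma IV.3.** *Suppose that $f_0(\xi)=\xi_0$. Then $M$ can be chosen effectively so that the following holds. Let $\xi^{-1},\xi^0,\dots$ be an orbit of $f$ with $\xi_0^{-1}=0$, and let $1\le L\le\infty$. Assume that $\|\xi^\ell\|\le\sigma$ and $\xi_1^\ell\le\sigma/2$ for $\ell<L$. Take the initial state given by the run (3) on the sequence (6), with $\xi^\ell=0$ for $\ell<-1$ and for $\ell>L$.*

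*(a) If $L=\infty$, the trajectory is $\epsilon$-regular and has asymptotic headway $H$.*

*(b) If $L<\infty$, $\|\xi^L\|\le\sigma$ and $\xi_1^L=\sigma$, the trajectory collapses.*

*The initial state depends only on $\xi^{-1}$. It is a computable piecewise affine function of $\xi^{-1}$, and equals the state of $T$ when $\xi^{-1}=0$.*

*Proof.* The last assertion follows from (R2), because the initial state involves only trains $k<0$ at the nodes $0,\dots,n-1$.

The entries of (6) are at most $\sigma$ in absolute value, so (3) applies. Let $\bar d$ denote the times of this run, continued along the return track without waiting. Consider the spacings there, before frame $L+1$. The leader of cell $\ell M+1$ has spacing $3+\eta(b_1+\xi_1^\ell)$ for $\ell\ge0$. All other spacings are at most $3+\eta b_1$. If $L=\infty$, no spacing exceeds $\theta^*$, so $\bar d$ is the trajectory. It stays at bounded distance from $T$, which proves (a).

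In case (b), call $0$ the train which leads cell $LM+1$, and number the platforms of the return track $1,\dots,2G$ on its approach. Frame $L+1$ begins $P-4\ge m$ trains later. Thus $\bar d$ satisfies (1) at every $D_j^k$ with $j\le0$ and nonnegative level. The events with $j\le0$ include their own predecessors, so the trajectory agrees with $\bar d$ on them. We use $\bar d$ also for the times before the initial state. The events with $j>0$ have nonnegative level, because $L\ge1$.

Put $\gamma^*=H+\mu\theta^*-\bar t>s$. On the return track, $t_j(\gamma)=\bar t$ at plain nodes and $t_j(\gamma)=\bar t+\bar x(\gamma-\gamma^*)^+$ at platforms.

*The followers.* Since $m<G$, the events $D_0^k$ lie on the plain part of the return track, and $\gamma_{1-k}^k\le\gamma^*$ for $1\le k<m$. All travel times on the return track are at least $\bar t$. By (2), the gaps of these trains remain at most $\gamma^*$ up to node $2G$. Together with the regularity of $\bar d$, this gives $S_j\le2mH$ for all $j\le2G$.

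*The leader.* We have $\gamma_1^0=\gamma^*+\mu\eta\sigma/2$. Since $p>2G$, the times $d_j^{-1}=D_{j-p-1}^{m-1}$ agree with $\bar d$ for $j\le2G$. So $\tau_j^{-1}=\bar t$ on the return track. By (2), the excess $\gamma_j^0-\gamma^*$ is multiplied by at least $1+\bar x$ at each platform. Hence

$$\tau_j\ge\tfrac12\,\bar x\mu\eta\sigma\,(1+\bar x)^{j-1},\qquad1\le j\le2G.\tag{9}$$

Let $x_{\min}$ be the least positive $x_j$ and put $j_0=\lceil2/x_{\min}\rceil$. This number does not depend on $M$. Apply Lemma IV.1 with $\mathcal J$ the set of platforms beyond $2G-j_0$, and with
$$J=2G,\quad v=\mathbf 1,\quad R'=2,\quad C=C_0+2mH,\quad B=G+n_0+1.$$
Any $p$ consecutive nodes contain at least $2G-m>G$ platforms, so hypothesis 1 holds once $G\ge j_0$. Hypothesis 2 was proved above. Finally $A=O(G^2(1+\bar x)^G)$, while (9) is of order $(1+\bar x)^{2G}$ for $j>2G-j_0$. So hypothesis 3 holds when $M$ exceeds a computable bound, independent of the orbit and of $L$. ∎

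## V. STABILITY AND ASYMPTOTIC FREQUENCY

### A. The frequency cannot be computed

We recall a standard encoding of machines; compare [13]. Represent the configuration of a two-counter machine with state $i\in\{1,\dots,Q\}$ and counters $a,b$ by $v=(i/Q,2^{-a},2^{-b})$. Let halting configurations be fixed. One step is then affine on each of the disjoint boxes $\{i/Q\}\times I\times I'$, where $I$ and $I'$ are $[0,\frac12]$ or $\{1\}$.

Rational affine functions $\lambda_{\mathcal B}$ on finitely many disjoint rational compact boxes $\mathcal B$ have a common piecewise affine extension. Indeed, $\max_{\mathcal B}(\lambda_{\mathcal B}-\Lambda\operatorname{dist}(\cdot,\mathcal B))$ is one for large $\Lambda$. We thus obtain a piecewise affine step map $g$, and a piecewise affine indicator $\chi$ of any set of machine states.

Multiplying all constants in their expressions by a new variable $c$ gives piecewise linear maps $\hat g$ and $\hat\chi$. For $c>0$, they satisfy $\hat g(c,cv)=cg(v)$ and $\hat\chi(c,cv)=c\chi(v)$. Below, we specify an additive 1-homogeneous map $f$ by giving $f_0$ and the action of $f$ on the differences $(\xi_1-\xi_0,\dots,\xi_N-\xi_0)$.

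**Theorem V.1.** *There are one admissible line and a computable sequence of rational initial states with the following property. Each of their trajectories either is $\epsilon$-regular with frequency $1/H$, or collapses, and no algorithm decides which. In particular, no algorithm approximates the frequency on this line with error less than $1/(2H)$.*

*Proof.* Take the machine of Theorem II.1, and let $\chi$ indicate halting. Put $f_0=\xi_0$, and let $f$ act on the differences by
$$(y,c,v)\mapsto(\hat\chi(c,v),\,c,\,\hat g(c,v)).$$
For an initial configuration $v$, take $\xi^{-1}=\sigma(0,0,1,v)$. The orbit has norm at most $\sigma$. Its coordinate $\xi_1^\ell$ is $0$ until the machine halts, and $\sigma$ from then on. By Lemma IV.3, the line collapses if the machine halts. Otherwise the trajectory is $\epsilon$-regular with frequency $1/H$. ∎

### B. Timetable stability cannot be decided

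Call a timetable $T$ *absorbing* if there are $\rho_1>0$, $C$ and $k_0$ with the following property. Every trajectory starting at distance $\rho'\le\rho_1$ from $T$ stays within $C\rho'$ of $T$, and equals $T$ plus a constant from train $k_0$ on. The constant cannot be avoided, by additive homogeneity. Call $T$ *fragile* if collapsing trajectories start arbitrarily close to it.

**Theorem V.2.** *There is a computable sequence of admissible lines with rational $\epsilon$-regular timetables such that each timetable is absorbing or fragile, and no algorithm decides which.*

*Proof.* Let $g(v)=\operatorname{sat}_1(\mathbf Av)$ on $\mathbb R^{n'}$. Each iterate of $g$ agrees near zero with a power of $\mathbf A$, so $g$ can be nilpotent only if $\mathbf A^{n'}=0$. Theorem II.2 therefore remains true for such matrices, and we enumerate them. Put $\Lambda=\max\{1,\|\mathbf A\|\}^{n'}$ and
$$F(c,v)=(c',\operatorname{sat}_{c'}(\mathbf Av)),\qquad c'=\min\{c^+,\Lambda\|v\|\}.$$
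Let $f_0=\xi_0$, and let $f$ act on the differences by the piecewise linear map $2F$. Build the line as in Lemma IV.3.

*Suppose that $g^t\equiv0$.* Consider an orbit $(c_i,v_i)$ of $F$. If $c_0\le0$, it vanishes after one step. Otherwise call step $i$ *tight* if $c_{i+1}=\Lambda\|v_i\|$. Up to the first tight step $i_0$, we have $c_i=c_0$ and $v_i=c_0g^i(v_0/c_0)$. Hence $i_0\le t$.

Let $i_0\le i<i_0+n'$, and let $i'\le i$ be the last tight step. Then $c_{i+1}=\Lambda\|v_{i'}\|$. By induction on $i$, the vector $\mathbf Av_i=\mathbf A^{i+1-i'}v_{i'}$ is not clipped. So $v_{i_0+n'}=0$, and $F^{t+n'+1}\equiv0$.

By Theorem III.1(b), every solution of the delay system is constant from a fixed train on. Its earlier values are bounded by a fixed multiple of the initial delays. By (D), the timetable is absorbing.

*Suppose that $g$ is not nilpotent.* The map $g^{n'}$ vanishes on the ball $\|v\|<1/\Lambda$. Therefore the nested compact sets
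$$\{v\in[-1,1]^{n'}:\ \|g^i(v)\|\ge1/\Lambda\text{ for }0\le i\le t\}$$
are all nonempty. A point $v$ of their intersection satisfies $F^i(1,v)=(1,g^i(v))$ for all $i$. For each $L\ge1$, the orbit $\xi^\ell=2^{\ell-L}\sigma(0,1,g^{\ell+1}(v))$ satisfies the hypotheses of Lemma IV.3(b). Since $\xi^{-1}\to0$ as $L\to\infty$, the timetable is fragile. ∎

### C. The asymptotic headway need not exist

The next result shows that the almost-everywhere statement of [5] does not extend to Lebesgue measure, even for metro lines. As in Bowen's example of divergent time averages [17], we use phases of geometrically increasing length.

**Theorem V.3.** *There are an admissible line and a nonempty open set of initial states whose trajectories are $\epsilon$-regular and have no asymptotic headway.*

*Proof.* Take a machine which starts with counters $(1,0)$ and alternately empties one counter while adding twice its content to the other, by the same routine. Let $\chi$ indicate the phases in which the first counter is emptied. The phase lengths double, up to a bounded error. So the time averages of $\chi$ have the limit points $1/3$ and $2/3$.

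Add two boxes to the definition of $g$. On $\mathcal B=[4,6]\times[-1,1]^2$, let $g$ equal the initial configuration. On $[2,3]\times\{0\}^2$, let $g(v)=(3v_1-4,0,0)$. The center of $\mathcal B$ then has the preimage $(2+3^{1-i},0,0)$ under $g^i$, for every $i$.

Put $f_0=\xi_0+\hat\chi(c,v)$, and let $f$ act on the differences by $(c,v)\mapsto(c,\hat g(c,v))$. By Theorem III.1(a), some solution has, in period $\ell_0$, $c=1$ and $v$ equal to the center of $\mathcal B$. For all initial delays in a small ball around its own, we have $\frac12<c<2$ and $v/c\in\mathcal B$ in that period.

For these solutions, $\xi_0^\ell/\ell$ has the limit points $c/3$ and $2c/3$, and $\operatorname{osc}\xi^\ell$ is uniformly bounded. By Theorem III.1(b), the differences of $\Delta$ between neighboring events are uniformly bounded too. Multiply the ball by a small positive number. By (D), the corresponding $T+\Delta$ are $\epsilon$-regular trajectories. For them,
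$$\frac{d_0^{\ell P}}{\ell P}=H+\frac{\xi_0^\ell}{\ell P}+o(1)$$
has no limit. ∎

## VI. CONCLUSIONS

Passenger boarding and block signalling suffice to reproduce any rational, piecewise linear, additive 1-homogeneous dynamics on a single loop. Consequently, the uncontrolled model admits neither a general stability test for periodic timetables nor a general algorithm for its frequency. Exact guarantees need a restriction on the line or a control such as those of [1], [9]. Whether some initial state leads to collapse is nevertheless settled by one Perron root, when that root differs from $1$.

The universal lines are long, heterogeneous and exactly tuned. Theorems III.1 and V.1–V.3 therefore make no claim about a particular existing line, or about noisy dynamics. Three questions remain open: the critical case $R=1$, universality with the same demand at all platforms, and the decidability of stability for timetables with exactly equal headways.

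## APPENDIX: PROOF OF LEMMA III.2

Let $I$ be a large integer and put $x=3/I\le\bar x$. We first construct the word and its run for $E=0$. All sequences are then 4-periodic. Their spacings $y_a=u_a-u_{a-1}$, $a\in\mathbb Z/4$, sum to zero and start at $(3,-1,-1,-1)$. An operator changes $y_a$ into $y_a+\omega_a-\omega_{a-1}$.

**First operator.** Apply $\mathrm{Pl}(x,0)$. The classes $1,2,3$ are idle, and $y$ becomes $(3+3x,-1-3x,-1,-1)$.

**The next $I$ operators.** Apply $\mathrm{Pl}(x,\theta)$, with $\theta$ equal each time to the current value of $y_1$. A run is given by $\omega_1=0$ and by
$$\omega_a=x(y_a-y_1-\omega_{a-1})^+\qquad\text{for }a=2,3,0\text{ in turn},$$
since the bracket of class $1$ is then $-\omega_0\le0$.

We have $\omega_a=x(y_a-y_1)^++O(x^2\|y\|)$. Up to this local error, the steps form the Euler scheme of the globally Lipschitz equation
$$\dot Y_a=(Y_a-Y_1)^+-(Y_{a-1}-Y_1)^+.$$
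On $[0,3]$, its solution from $(3,-1,-1,-1)$ is
$$Y_a(t)=(-1)^ae^{2t}+2e^t\cos(t+a\pi/2).$$
Indeed, this function satisfies $\dot Y_a=Y_a-Y_{a-1}$, and on that interval
$$\begin{aligned}Y_2-Y_1&=2e^t(e^t-\cos t+\sin t)\ge0,\\ Y_3-Y_1&=4e^t\sin t\ge0,\\ Y_0-Y_1&=2e^t(e^t+\cos t+\sin t)>0.\end{aligned}$$
By the discrete Gronwall inequality, $y=Y(ix)+O(x)$ after $i\le I$ steps, uniformly in $i$.

For large $I$, it follows that $\omega_0>0$ at every step, so class $1$ is idle. The difference $y_2-y_1$ starts at $3x$ and increases by $\omega_2+\omega_0$ at each step, so class $2$ is active.

**Last operator.** Apply $\mathrm{Bl}(-1)$, with
$$\omega_2=0,\quad\omega_3=-1-y_3,\quad\omega_0=-2-y_3-y_0,\quad\omega_1=y_2-3.$$
The last three numbers are positive for large $I$, because
$$Y_3(3)<-1,\qquad Y_3(3)+Y_0(3)=2e^3(\sin3+\cos3)<-2,\qquad Y_2(3)>3.$$
The bracket of class $2$ equals $-4$. So this is a run in which class $2$ is idle and the other classes are active.

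**Perturbation.** Fix this word. For the input $\Pi(0)+E$, set the waits to zero on class $1$ in the platform operators, and on class $2$ in the last operator. Compute the other waits from the recursions. Every bracket changes by $O(\sup_k|E_k-E_{k-1}|)$. For small $\rho_0$, the strict signs found above persist, and we obtain a run satisfying (R1) and (R2).

Before the last operator, train $4i+1$ is always idle and keeps the perturbation $E_{4i+1}$. Train $4i+2$ is idle in the first operator and active in the next $I$. Each of these $I$ operators multiplies the difference between the two perturbations by $1+x$. Train $4i+2$ therefore ends with the perturbation
$$(1+K)E_{4i+2}-KE_{4i+1},\qquad K=(1+x)^I-1.$$
The last operator leaves this train in place and puts the next three behind it with spacing $-1$. This is the stated output. ∎
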